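# Minimax Rates for Transfer Learning with One-hidden Layer Neural Networks and Arbitrary Output Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained on a source task is often adapted to a target task by a small change of its hidden weights. Mousavi Kalan, Fabian, Avestimehr and Soltanolkotabi proved a minimax lower bound for this problem for one-hidden layer ReLU networks with a known output layer. Their bound weakens with the condition number of that layer and vanishes when there are fewer outputs than hidden units. We prove a lower bound for every output layer that is at least as large as theirs, up to a universal constant. The cost of the distance between the tasks is an explicit function of the singular values that remain after deleting hidden units. We also prove upper bounds. For squared error clipped at the noise level, they match up to logarithmic factors under conditions that include equal input covariances and width at most exponential in the input dimension. For ordinary squared error, they match for all nonsingular covariances when source data are plentiful and the tasks differ by at most the noise level. The rate contains a regime absent from the earlier bound, in which the error grows linearly with the transfer distance.

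## 1 Introduction

Fine-tuning rests on the premise that a small change of weights can be learned from few labels. Mousavi Kalan et al. [1] studied this premise for networks $x\mapsto V\varphi(Wx)$ with Gaussian inputs, where $V$ is known and the source and target values of $W$ are within distance $\Delta$. With unlimited source data, their lower bound on the excess target error has order

$$\sigma_{\min}^2(V)\,\min\Big\{\Delta^2,\ \frac{\sigma^2\ell d}{\|V\|^2n_T}\Big\}.$$

Here $\ell$ is the width, $d$ the input dimension, $\sigma^2$ the noise variance and $n_T$ the number of target samples. Their argument requires $\sigma_{\min}(V)=\min_{|u|=1}|Vu|$. This is zero for every network with fewer outputs than hidden units, including the scalar-output networks in their simulations. They give no upper bound. This leaves three questions.

*What limits transfer when hidden units outnumber outputs? Which property of the output layer sets the cost of moving the hidden weights? Is that cost always quadratic in $\Delta$ until it saturates?*

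We express the cost through a quantity $\Phi$ built from *trimmed singular values* of $V$, and we prove lower and upper bounds in terms of it. The answer to the last question is no. Hidden units can move in groups, and the least favorable number of groups changes with $\Delta$. For output weights $\pm1$ and $\ell\le 2^d$, this produces a cost of order $\sigma\Delta\sqrt{\ell d/n_T}$ over a range of distances whose endpoints differ by a factor $\ell$.

**Related work.** The closest result is Theorem 1 of [1]. We improve its clause on networks with a fixed output layer. Its other two clauses concern models that are linear in the unknown parameter. For linear regression with a fixed design, Zhang et al. [2] later proved bounds that match up to a constant; see also [3]. We know of no earlier matching bounds for the nonlinear clause.

Generalization bounds for networks near a reference matrix appear in [4, 5, 6, 7], in several cases with lower bounds on sample or Rademacher complexity. They are stated through weight norms and do not determine the Gaussian regression risk for a given $V$. Boursier and Flammarion [8] analyze how fine-tuning learns one new unit. Approximation, entropy and estimation rates for variation-norm balls of shallow networks are studied in [9, 10, 11]. The exponent in our scalar example is the one suggested by their results on threshold units.

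Several of our tools are borrowed. Linearizing around large weights is the lazy regime of [12]. Hermite expansion followed by diagonal dominance is a standard way to bound tangent kernels [13]. Our column selection is in the spirit of restricted invertibility [14]. Mourtada [15] uses Gaussian priors for random-design regression and shows that degenerate designs give infinite minimax risk. The upper bound uses Makovoz's refinement [9] of Maurey's sampling method, a fit-then-correct estimator as in [16], and robust testing [17, 18].

## 2 Problem Setup

### 2.1 Transfer Learning Model

Let $\varphi$ be the ReLU function and let $f_W(x)=V\varphi(Wx)$, where $W\in\mathbb R^{\ell\times d}$ and $d\ge2$. The matrix $V\in\mathbb R^{k\times\ell}$ is known. After discarding unused units, its columns $v_1,\dots,v_\ell$ are nonzero. Put $v_{\min}=\min_i|v_i|$.

We observe $n_S\ge1$ source samples and $n_T\ge1$ target samples, all independent, and write $n=n_S+n_T$. A source sample has input $x\sim\mathcal N(0,\Sigma_S)$ and label $f_{W_S}(x)$ plus independent $\mathcal N(0,\sigma^2I_k)$ noise. Target samples are generated in the same way from $\Sigma_T$ and $W_T$. Both covariances are known and nonsingular.

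The transfer distance of [1] is $\|(W_S-W_T)\Sigma_T^{1/2}\|_F$. After a linear change of the input we may assume, as we do from now on, that

$$\Sigma_T=I_d,\qquad \Sigma_S=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad 0<\lambda_1\le\dots\le\lambda_d .$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The $L^2$ norms under the two input laws are $\|\cdot\|_S$ and $\|\cdot\|_T$. The submatrix of $V$ with columns in $I$ is $V_I$. The $s$-th largest singular value is $\sigma_s(\cdot)$, which is zero beyond the rank. The letters $c,C$ denote positive universal constants.

### 2.2 Minimax Framework

For $b,R\in(0,\infty]$ define

$$\mathcal E_b(\Delta,R)=\inf_{\hat f}\ \sup_{\substack{\|W_S-W_T\|_F\le\Delta\\ \|W_S\|_F,\ \|W_T\|_F\le R}}\mathbb E\,\min\{|\hat f(x)-f_{W_T}(x)|^2,\ b^2\},$$

where $x$ is a fresh target input. Our lower bounds hold for all predictors $\hat f$, and our upper bounds are attained by networks $f_{\hat W}$. The risk studied in [1] is at least $k\sigma^2+\mathcal E_\infty(\Delta,\infty)$. The following observation explains why we introduce $R$ and $b$.

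**Proposition 1.** *For all $V,\Delta,n_S,n_T$ we have $\mathcal E_\infty(\Delta,\infty)=\infty$.*

An upper bound therefore requires bounded weights or a bounded loss. The proof in [1] uses bounded weights, so its conclusion is a meaningful statement about $\mathcal E_\infty(\Delta,R)$ for large finite $R$. We compare with it in that form.

The choice $b=\sigma$ has a statistical meaning. Put

$$\mathsf d_T(f,g)^2=\mathbb E_T\min\{|f(x)-g(x)|^2,\sigma^2\},$$

and define $\mathsf d_S$ likewise. Both are translation-invariant metrics. The squared Hellinger distance between the target distributions with regression functions $f$ and $g$ is

$$\mathbb E_T\big[1-e^{-|f(x)-g(x)|^2/(8\sigma^2)}\big]\asymp\mathsf d_T(f,g)^2/\sigma^2. \tag{1}$$

The same relation holds for the source.

## 3 Main Results

The output layer enters the rate through the following quantities.

**Definition 1 (Trimmed singular values and transfer cost).** For integers $s,m\ge1$ let

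$$\mu_{s,m}=\min_{J\subseteq[\ell],\ |J|\le s(m-1)}\sigma_s^2(V_{J^c}),$$

and let

$$\Phi=\max_{s,m\ge1}\ \min\Big\{\frac{\Delta^2\mu_{s,m}}{m^{d/(d-1)}},\ \frac{\sigma^2d\,sm}{n_T}\Big\}.$$

Put $\kappa_m=m^{-1/(d-1)}(\log em)^{-1/2}$. Define $\Phi_-$ like $\Phi$, with the first entry of the minimum replaced by $\Delta^2\mu_{s,m}\kappa_m/m$.

Since $\mu_{s,m}=0$ when $sm>\ell$, we have

$$\Phi/\sqrt{\log e\ell}\ \le\ \Phi_-\ \le\ \Phi\ \le\ \sigma^2\ell d/n_T .$$

**Definition 2 (Transfer coefficients).** Let $r_+=\frac1d\sum_i\lambda_i$ and

$$r_-=\max\Big\{\min\{1,\lambda_1\}\Big(\frac{\lambda_1}{\lambda_d}\Big)^{\min\{\ell,\,d/2\}},\ \ \min\Big\{1,\frac{\lambda_1\sigma_\ell^2(V)}{\|V\|^2}\Big\}\Big\}.$$

**Theorem 1 (Lower bound).** *Let $b\in(0,\infty]$.*

*(i) If $R\ge R_1:=C\ell^3n_T\Delta$, then*
$$\mathcal E_b(\Delta,R)\ge c\min\{\Phi_-,\ \kappa_\ell b^2\}.$$

*(ii) If $R\ge R_2:=C\ell^5n\sigma\sqrt{d\lambda_d/\lambda_1}\,/v_{\min}$, then*
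$$\mathcal E_b(\Delta,R)\ge c\min\Big\{\frac{\sigma^2\ell d}{n_T+r_+n_S},\ \kappa_\ell b^2\Big\}.$$

*In particular, for $R\ge\max\{R_1,R_2\}$,*
$$\mathcal E_\infty(\Delta,R)\ge c\Big(\Phi_-+\frac{\sigma^2\ell d}{n_T+r_+n_S}\Big). \tag{2}$$

**Theorem 2 (Upper bound).** *Let $R<\infty$ and $L=\log\big(\ell n(3+\|V\|R\sqrt{1+\lambda_d}/\sigma)\big)$. Then*

$$\mathcal E_\sigma(\Delta,R)\le CL\Big(\Phi\log e\ell+\frac{\sigma^2\ell d}{n_T+r_-n_S}\Big), \tag{3}$$

$$\mathcal E_\infty(\Delta,R)\le CL^3\Big(1+\frac{\|V\|^2\Delta^2}{\sigma^2}\Big)\Phi+CL^2\,\frac{(\sigma^2+\|V\|^2R^2)\,\ell d}{r_-n_S}. \tag{4}$$

These theorems have the following consequences.

- **Comparison with [1].** In each of its three regimes, the excess-risk bound of [1] is at most a constant times
$$\frac{\sigma_\ell^2(V)}{\|V\|^2}\Big(\min\Big\{\|V\|^2\Delta^2,\frac{\sigma^2\ell d}{n_T}\Big\}+\frac{\sigma^2\ell d}{n_T+\lambda_dn_S}\Big).$$
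The single choice $(s,m)=(\ell,1)$ in (2) already dominates this. It removes the condition number from both sample-size terms and replaces the largest eigenvalue $\lambda_d$ by the average. Our construction does use larger weights than theirs.

- **The rate for clipped error.** Let $R\ge\max\{R_1,R_2\}$, suppose $r_+\lesssim r_-$, and put
$$\Psi=\Phi+\frac{\sigma^2\ell d}{n_T+r_+n_S}.$$
If $\ell\le2^d$, then for every $V$, $\Delta$ and pair of sample sizes,
$$\frac{\min\{\Psi,\sigma^2\}}{\sqrt{\log e\ell}}\ \lesssim\ \mathcal E_\sigma(\Delta,R)\ \lesssim\ L^2\min\{\Psi,\sigma^2\}.$$
For larger widths the same holds whenever $\Psi\le\sigma^2\ell^{-1/(d-1)}$. The condition $r_+\lesssim r_-$ holds if $\Sigma_S=r\Sigma_T$ with $r=O(1)$. It also holds if all $\lambda_i\asymp1$ and one of $\ell$, $d$, $\|V\|/\sigma_\ell(V)$ is bounded.

- **The rate for squared error.** Let $V$ and the covariances be arbitrary. If $R\ge R_1$, $\|V\|\Delta\le\sigma$ and $r_-n_S\Phi\ge(\sigma^2+\|V\|^2R^2)\ell d$, then
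$$c\,\Phi/\sqrt{\log e\ell}\ \le\ \mathcal E_\infty(\Delta,R)\ \le\ CL^3\Phi .$$

We do not close the logarithmic gaps or the gap between $r_-$ and $r_+$ under general covariate shift. We do not claim that the source term in (4) is sharp. The estimator searches a large finite set and is not computationally efficient.

## 4 Examples

**Well-conditioned output layer.** Suppose $\sigma_\ell(V)\asymp\|V\|$. The choice $(s,m)=(\ell,1)$ and the bound $\mu_{s,m}\le\|V\|^2$ give $\Phi\asymp\min\{\|V\|^2\Delta^2,\sigma^2\ell d/n_T\}$. In this case the dependence on $\Delta$ found in [1] is the right one.

**Scalar output.** Let $k=1$ and $v_i=\pm1$. Only $s=1$ contributes, and $\mu_{1,m}=\ell-m+1$ for $m\le\ell$. Balance the two entries in Definition 1 and round $m$ into $[1,\lceil\ell/2\rceil]$. This gives

$$\Phi\asymp\min\Big\{\ell\Delta^2,\ \ (\ell\Delta^2)^{\frac{d-1}{2d-1}}\Big(\frac{\sigma^2d}{n_T}\Big)^{\frac d{2d-1}},\ \ \frac{\sigma^2\ell d}{n_T}\Big\}.$$

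The excess-risk bound of [1] is zero here for every $\ell\ge2$. If $\ell\le2^d$, then $m^{1/(d-1)}\le4$ for all $m\le\ell$, and the three regimes simplify.

- **Small distance** $\big(\Delta\le\sigma\sqrt{d/(\ell n_T)}\big)$. We have $\Phi\asymp\ell\Delta^2$. The hardest targets move all units together.
- **Moderate distance** $\big(\sigma\sqrt{d/(\ell n_T)}\le\Delta\le\sigma\sqrt{\ell d/n_T}\big)$. We have $\Phi\asymp\sigma\Delta\sqrt{\ell d/n_T}$. The cost is linear in $\Delta$ and decays only as $n_T^{-1/2}$.
- **Large distance** $\big(\Delta\ge\sigma\sqrt{\ell d/n_T}\big)$. We have $\Phi\asymp\sigma^2\ell d/n_T$, the rate of learning from target data alone.

## 5 Proof Outline and Proofs of Theorems 1 and 2

For the lower bound we divide the units into groups and give each group a common activation half-space. The network is then almost linear in the change of weights. For the upper bound we show that no configuration of units is much harder than these. Proposition 1 and Lemmas 1–5 are proved in the Appendix.

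### 5.1 The Lower Bound

Assign to each unit $i$ a unit vector $z^{(i)}$, called its gate. For $U\in\mathbb R^{\ell\times d}$ with rows $u_i$, put

$$g_U(x)=\sum_iv_i\,\mathbf 1\{z^{(i)}\cdot x>0\}\,(u_i\cdot x).$$

Let $\mathcal U\subseteq\mathbb R^{\ell\times d}$ be a subspace of dimension $D\ge1$ on which $\|g_U\|_T^2\ge\tau\|U\|_F^2$, where $\tau>0$. Take a basis $e_1,\dots,e_D$ of $\{g_U:U\in\mathcal U\}$ that is orthonormal for $\|\cdot\|_T$, and put

$$Y(x)=\frac1D\sum_j|e_j(x)|^2.$$

This function does not depend on the basis. It is positively homogeneous of degree two and has $\mathbb E_TY=1$. We call $\mathcal U$ *$(\tau,K)$-regular* if in addition $\mathbb E_TY^2\le K$.

**Lemma 1.** *Let $\mathcal U$ be $(\tau,K)$-regular of dimension $D$.*

*(a) If $R\ge101\,\ell(n_T+K)\Delta$, then*
$$\mathcal E_b(\Delta,R)\ge c\min\{\tau\Delta^2,\ \sigma^2D/n_T,\ b^2/K\}.$$

*(b) If $\|g_U\|_S^2\le\lambda\|g_U\|_T^2$ on $\mathcal U$ and $R\ge101\,\ell(n+K)\sigma\sqrt{D\lambda_d/(\tau\lambda_1)}$, then*
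$$\mathcal E_b(\Delta,R)\ge c\min\{\sigma^2D/(n_T+\lambda n_S),\ b^2/K\}.$$

The next lemma builds regular subspaces from groups of units.

**Lemma 2.** *Let $I_1,\dots,I_m\subseteq[\ell]$ be disjoint and let $\alpha>0$. Let $E_j\subseteq\mathbb R^{I_j}$ be subspaces of total dimension $q\ge1$, with $|V_{I_j}u|^2\ge\alpha|u|^2$ on $E_j$. Then for suitable gates there is a $(c\kappa_m\alpha,\ C/\kappa_m)$-regular subspace of dimension $(d-1)q$.*

Trimmed singular values guarantee that good groups exist.

**Lemma 3.** *If $\mu_{s,m}>0$, there are disjoint, possibly empty, sets $I_1,\dots,I_m\subseteq[\ell]$ such that the matrices $V_{I_j}$ together have at least $sm/24$ singular values whose squares exceed $\mu_{s,m}/(4m)$.*

**Proof of Theorem 1.** We use $1/\kappa_m\le1/\kappa_\ell\le\ell^2$ for $m\le\ell$.

(i) Fix $(s,m)$ with $\mu_{s,m}>0$. Take the groups of Lemma 3, and let $E_j$ be spanned by the right singular vectors of $V_{I_j}$ counted there. Lemma 2 gives a regular subspace with

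$$D\ge dsm/48,\qquad \tau=c\kappa_m\mu_{s,m}/m,\qquad K=C/\kappa_\ell .$$

The condition $R\ge R_1$ allows us to apply Lemma 1(a). Maximizing over $(s,m)$ proves (i).

(ii) Apply Lemma 2 to the $\ell$ singletons with $\alpha=v_{\min}^2$. The result is a regular subspace of dimension $D_0=\ell(d-1)$.

Rotating all gates and all rows by an orthogonal matrix $O$ preserves regularity and replaces $Y(x)$ by $Y(O^\top x)$. By homogeneity, the average of $Y(O^\top x)$ over a uniform $O$ is $|x|^2/d$. Hence some rotation has $\mathbb E_SY\le r_+$.

For that rotation, the source Gram matrix of $e_1,\dots,e_{D_0}$ has trace at most $D_0r_+$. At least half of its eigenvalues are therefore at most $2r_+$. Restrict to the span of their eigenvectors, which at most doubles $Y$ pointwise. Lemma 1(b) now applies with

$$\ell d/4\le D\le\ell d,\qquad\lambda=2r_+,\qquad\tau=c\kappa_\ell v_{\min}^2,\qquad K=C/\kappa_\ell .$$

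Its condition on $R$ follows from $R\ge R_2$. ∎

### 5.2 The Upper Bound

We may assume $\Delta\le2R$, since larger values give the same class and $\Phi$ is nondecreasing in $\Delta$. The possible differences between the two tasks form the set

$$\mathcal D=\{f_{W'}-f_W:\ \|W\|_F,\|W'\|_F\le R,\ \|W'-W\|_F\le\Delta\}.$$

Source data need not identify $W_S$, so we cover this set for all $W$ at once.

**Lemma 4.** *There is a finite set $\mathcal G\subseteq\mathcal D$ such that every $g\in\mathcal D$ satisfies*
$$\min_{g'\in\mathcal G}\|g-g'\|_T^2\le C\Phi\log e\ell .$$
*Moreover, either $|\mathcal G|=1$ or $\sigma^2\log(2|\mathcal G|)/n_T\le CL\Phi\log e\ell$.*

**Lemma 5.** *For all $W,W'$ we have $\mathsf d_S(f_W,f_{W'})^2\ge c\,r_-\,\mathsf d_T(f_W,f_{W'})^2$.*

We also use the following published result on estimation by robust tests.

**Lemma 6 (Le Cam and Birgé; see [17, 18]).** *Let $\mathcal Q$ be a finite family of probability distributions. Given $N$ independent observations from any distribution $P$, there is a $\mathcal Q$-valued estimator $\hat P$ with*
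$$\mathbb E\,h^2(P,\hat P)\le C\Big(\min_{Q\in\mathcal Q}h^2(P,Q)+\frac{\log(2|\mathcal Q|)}N\Big),$$
*where $h$ is the Hellinger distance.*

**Proof of Theorem 2.** Take a net of the ball $\|W\|_F\le R$ with mesh $\sigma/(\|V\|\sqrt{(1+\lambda_d)n})$ and logarithmic size at most $C\ell dL$. It approximates every network in the class to squared $L^2$ error $\sigma^2/n$ under both input laws.

Apply Lemma 6 and (1) to this net, using the source sample. By Lemma 5, the selected network $\tilde f$ satisfies

$$\mathbb E\,\mathsf d_T(\tilde f,f_{W_S})^2\le C\varepsilon,\qquad \varepsilon:=\frac{L\sigma^2\ell d}{r_-n_S}.$$

Let $g^*=f_{W_T}-f_{W_S}$. Condition on the source sample and apply Lemma 6 to the target sample, with candidates $\tilde f+g$ for $g\in\mathcal G$. No selection is needed if $|\mathcal G|=1$. Call the result $\tilde f+\tilde g$. Every candidate satisfies

$$\mathsf d_T(\tilde f+g,f_{W_T})\le\mathsf d_T(\tilde f,f_{W_S})+\|g-g^*\|_T,$$

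so Lemma 4 gives

$$\mathbb E\,\mathsf d_T(\tilde f+\tilde g,f_{W_T})^2\le C(\varepsilon+L\Phi\log e\ell). \tag{5}$$

This proves (3) when $n_T<r_-n_S$. Otherwise select from the net using the target sample alone. That has risk at most $CL\sigma^2\ell d/n_T$, which again gives (3).

For (4), suppose that $|\psi(x)|\le|Ax|$ for a matrix with $\|A\|_F\le M\le4\|V\|R$. Convexity gives $\mathbb E_Te^{|Ax|^2/(4M^2)}\le\sqrt2$. For $y\ge0$ we have

$$|\psi|^2\le\min\{|\psi|^2,M^2y\}+(|Ax|^2-M^2y)_+ .$$

The last term has mean at most $4\sqrt2M^2e^{-y/4}$. Taking $y=CL$ yields

$$\|\psi\|_T^2\le CL(1+M^2/\sigma^2)\,\mathsf d_T(\psi,0)^2+\min\{M^2,\sigma^2/n\}. \tag{6}$$

Since $\varphi$ is 1-Lipschitz, (6) applies to $\tilde f-f_{W_S}$ with $M=2\|V\|R$. Since $\tilde g,g^*\in\mathcal D$, it also applies to $\tilde g-g^*$ with $M=2\|V\|\Delta$. In the second case the last term of (6) is at most $4\Phi$, by the choice $s=m=1$ in Definition 1. By the triangle inequality, $\mathbb E\,\mathsf d_T(\tilde g,g^*)^2$ obeys the bound in (5). Adding the two estimates proves (4).

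Finally, replace $\tilde f+\tilde g$ by a nearest network with $\|W\|_F\le R$, in the metric under consideration. This at most doubles its distance to $f_{W_T}$. ∎

## 6 Appendix

### 6.1 Unbounded Weights (Proof of Proposition 1)

Compare $W_S=W_T=0$ with $W_S=W_T=W$, where the only nonzero entry of $W$ is $W_{11}=t>0$. With probability $2^{-n}$, all training inputs have a negative first coordinate. On that event the two data distributions agree. Since $\|f_W\|_T^2=t^2|v_1|^2/2$, every estimator has risk at least $2^{-n}t^2|v_1|^2/8$ under one of the two hypotheses. Let $t\to\infty$. ∎

### 6.2 Reducing to a Linear Experiment (Proof of Lemma 1)

We treat both parts together, with the following parameters. In (a) we may assume $\Delta>0$.

| Part | $\nu$ | $\delta$ | $n'$ | $\omega$ |
|---|---|---|---|---|
| (a) | $n_T$ | $\Delta$ | $n_T$ | $1$ |
| (b) | $n_T+\lambda n_S$ | $\sigma\sqrt{D/(\tau\nu)}$ | $n$ | $\lambda_d/\lambda_1$ |

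Put $a=\frac1{100}\min\{\tau\delta^2,\sigma^2D/\nu\}$ and $t=100(n'+K)\sqrt{\omega\ell}\,\delta$.

**The prior.** Draw $\theta\sim\mathcal N(0,(a/D)I_D)$ and define $U\in\mathcal U$ by $g_U=\sum_j\theta_je_j$. Let $Z$ have the gates as its rows. Set $W_T=tZ+U$. Set $W_S=tZ$ in (a) and $W_S=W_T$ in (b).

Since $\mathbb E\|U\|_F^2\le a/\tau$, the event $\Omega=\{\|U\|_F\le\delta\}$ has probability at least $0.99$. On $\Omega$ the pair $(W_S,W_T)$ belongs to the class, because $t\sqrt\ell+\delta\le R$.

**Linearization.** Call an input $x$ *bad* if, for some $i$,

$$\mathbf 1\{(tz^{(i)}+u_i)\cdot x>0\}\ne\mathbf 1\{z^{(i)}\cdot x>0\}.$$

At every other input, $f_{tZ+U}(x)=f_{tZ}(x)+g_U(x)$.

Under a standard Gaussian, the half-spaces with normals $w$ and $w+u$ disagree with probability $\angle(w,w+u)/\pi\le|u|/|w|$. Under the source law this bound gains a factor of at most $\sqrt{\lambda_d/\lambda_1}$. There are $n'$ training samples whose labels depend on $U$. Given $U$ with $\|U\|_F\le\delta$, each of their inputs, and also the test input, is bad with probability at most

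$$\frac{\sqrt{\omega\ell}\,\delta}{t}=\frac1{100(n'+K)}. \tag{7}$$

Define an *ideal* experiment with the same inputs and noise, in which $f_{tZ+U}$ is replaced by $f_{tZ}+g_U$.

**Error in the ideal experiment.** Let $J(x)$ be the $k\times D$ matrix with columns $e_j(x)$, so that $\|J(x)\|_F^2=DY(x)$. The posterior of $\theta$ is Gaussian with precision

$$A=\frac DaI+\frac1{\sigma^2}\sum_{i=1}^{n'}J(x_i)^\top J(x_i).$$

By the hypotheses and the choice of $a$,

$$\mathbb EA\preceq\Big(\frac Da+\frac\nu{\sigma^2}\Big)I\preceq\frac{2D}aI .$$

Fix $x$ with $Y(x)>0$ and write $J=J(x)$. By Markov's inequality, $\operatorname{tr}(JAJ^\top)\le(4D/a)\|J\|_F^2$ with probability at least $1/2$. On that event, Cauchy–Schwarz gives

$$\operatorname{tr}(JA^{-1}J^\top)\ge\frac{\|J\|_F^4}{\operatorname{tr}(JAJ^\top)}\ge\frac{aY(x)}4 .$$

Given the data, the error $G$ of any predictor at $x$ is a Gaussian vector with covariance $JA^{-1}J^\top$. Every Gaussian vector, centered or not, satisfies $\mathbb E|G|^4\le3(\mathbb E|G|^2)^2$. The Paley–Zygmund inequality therefore gives $|G|^2\ge\frac12\operatorname{tr}(JA^{-1}J^\top)$ with conditional probability at least $1/12$. Hence, for every $x$,

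$$\mathbb P\big(|G|^2\ge aY(x)/8\big)\ge1/24 .$$

**Returning to the network.** By (7), with probability at least $0.98$ the event $\Omega$ holds and none of the $n'$ training inputs is bad. This event is independent of the test input. If it holds and the test input is not bad, the real and ideal errors coincide.

We also have

$$\min\{aY/8,b^2\}\ge\min\{a/8,b^2/K\}\,\min\{Y,K\},$$

and $\mathbb E_T\min\{Y,K\}\ge1-\mathbb E_TY^2/(4K)\ge3/4$. The worst-case risk is at least the expected loss on $\Omega$. Using (7) once more for the test input, this is at least

$$\min\Big\{\frac a8,\frac{b^2}K\Big\}\Big[\frac34\Big(\frac1{24}-\frac1{50}\Big)-K\cdot\frac1{100K}\Big]=\frac1{160}\min\Big\{\frac a8,\frac{b^2}K\Big\}.$$

Both parts follow. ∎

### 6.3 Choosing the Gates (Proof of Lemma 2)

**Separated directions.** Let $\epsilon=m^{-1/(d-1)}$. By comparing volumes, the unit ball of $\mathbb R^{d-1}$ contains points $y_1,\dots,y_m$ at mutual distance at least $\epsilon$. Put $z_j=(1,y_j)/\sqrt{1+|y_j|^2}$. Lagrange's identity gives $1-(z_j\cdot z_{j'})^2\ge\epsilon^2/4$ for $j\ne j'$.

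We claim that whenever $B_jz_j=0$ for all $j$,

$$\Big\|\sum_j\mathbf 1\{z_j\cdot x>0\}B_jx\Big\|_T^2\ge c\kappa_m\sum_j\|B_j\|_F^2. \tag{8}$$

It suffices to treat one output coordinate, with rows $u_j\perp z_j$.

**Proof of (8).** Expand $\mathbf 1\{t>0\}=\sum_p\beta_ph_p(t)$ in orthonormal Hermite polynomials. The Gaussian orthant formula reads $\sum_p\beta_p^2\rho^p=\frac14+\frac1{2\pi}\arcsin\rho$. Thus $\beta_p^2\asymp p^{-3/2}$ for odd $p$.

Since $u_j\perp z_j$, the function $H_{j,p}(x)=h_p(z_j\cdot x)(u_j\cdot x)$ has pure Hermite degree $p+1$ and norm $|u_j|$. For $j\ne j'$ write $\rho=z_j\cdot z_{j'}$ and $\xi=1-\rho^2$. For $p\ge1$, Wick's formula gives

$$\mathbb E_TH_{j,p}H_{j',p}=\rho^p(u_j\cdot u_{j'})+p\rho^{p-1}(u_j\cdot z_{j'})(u_{j'}\cdot z_j).$$

We have $|u_j\cdot z_{j'}|\le\sqrt\xi\,|u_j|$, and likewise with $j,j'$ exchanged. The inner product is therefore at most $|u_j||u_{j'}|$ times

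$$(1+p\xi)e^{-(p-1)\xi/2}\le7e^{-p\xi/4}$$

in absolute value. This factor is at most $1/(2m)$ once $p\ge p_0:=\lceil16\epsilon^{-2}\log(14m)\rceil$. For such $p$,

$$\Big\|\sum_jH_{j,p}\Big\|_T^2\ge\frac12\sum_j|u_j|^2 .$$

Different degrees are orthogonal, and $\sum_{p\ge p_0}\beta_p^2\ge cp_0^{-1/2}\ge c\kappa_m$. This proves (8).

**The subspace.** Give every unit in $I_j$ the gate $z_j$, and give the remaining units arbitrary gates. Let $\mathcal U$ consist of the matrices whose rows outside $\bigcup_jI_j$ vanish and whose row blocks $U_j$, indexed by $I_j$, have columns in $E_j$ and satisfy $U_jz_j=0$. Its dimension is $D=(d-1)q$. Applying (8) with $B_j=V_{I_j}U_j$ gives $\|g_U\|_T^2\ge c\kappa_m\alpha\|U\|_F^2$.

It remains to bound $\mathbb E_TY^2$. The tuples $(B_j)$ that arise are those with columns in $V_{I_j}E_j$ and $B_jz_j=0$. For any Frobenius-orthonormal basis of this space, the corresponding functions $\psi_1,\dots,\psi_D$ satisfy

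$$\sum_i|\psi_i(x)|^2=\sum_j\dim(E_j)\,\mathbf 1\{z_j\cdot x>0\}\big(|x|^2-(z_j\cdot x)^2\big)\le q|x|^2 .$$

By the spectral theorem, we can choose the basis so that the $\psi_i$ are orthogonal for $\|\cdot\|_T$. Each has squared norm at least $c\kappa_m$ by (8). Normalizing them gives $Y(x)\le C|x|^2/(\kappa_md)$. Homogeneity gives $\mathbb E_T[|x|^2Y]=d+2$, so $\mathbb E_TY^2\le C/\kappa_m$. ∎

### 6.4 Grouping the Hidden Units (Proof of Lemma 3)

Write $\mu=\mu_{s,m}$, and let $N(I)$ count the eigenvalues of $V_I^\top V_I$ that exceed $\mu/(4m)$. We use the inequality $\mathbf 1\{t>\frac14\}\ge\frac14(t-\frac14)(\frac{17}4-t)$. For a positive semidefinite matrix $M$ of rank at most $q$, it implies

$$\#\{\text{eigenvalues of }M\text{ above }\tfrac14\}\ge\tfrac14\big(\tfrac92\operatorname{tr}M-\operatorname{tr}M^2-\tfrac{17}{16}q\big). \tag{9}$$

Let $J$ be any set with $|J|\le s(m-1)$. Form the matrix whose rows are the top $s$ right singular vectors of $V_{J^c}$, and call its columns $a_i\in\mathbb R^s$ for $i\notin J$. Put $p_i=|a_i|^2\le1$. Since $\sum_ia_ia_i^\top=I_s$,

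$$\sum_ip_i=s,\qquad\sum_{i'}(a_i\cdot a_{i'})^2=p_i .$$

For $I\subseteq J^c$, the matrix $V_I^\top V_I$ dominates $\mu$ times the Gram matrix of $(a_i)_{i\in I}$. So $N(I)$ is at least the number of eigenvalues of $m\sum_{i\in I}a_ia_i^\top$ above $1/4$. Call $i$ *light* if $p_i\le1/m$ and *heavy* otherwise.

**Case 1: the light indices have total weight $h\ge s/2$.** Assign them independently and uniformly to $m$ groups $I_j$, and let $M_j=m\sum_{i\in I_j}a_ia_i^\top$. Then $\sum_j\operatorname{tr}M_j=mh$. Summing over light indices,

$$\mathbb E\sum_j\operatorname{tr}M_j^2=m^2\sum_ip_i^2+m\sum_{i\ne i'}(a_i\cdot a_{i'})^2\le2mh .$$

By (9) with $q=s$,

$$\mathbb E\sum_jN(I_j)\ge\tfrac14\big(\tfrac52mh-\tfrac{17}{16}sm\big)\ge\tfrac3{64}sm\ge\tfrac1{24}sm .$$

Some assignment therefore proves the lemma.

**Case 2: the heavy indices have total weight $h>s/2$.** Include each heavy $i$ in a set $I$ independently with probability $p_i$. Put

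$$M=\sum_{i\in I}\frac{a_ia_i^\top}{p_i}\preceq m\sum_{i\in I}a_ia_i^\top .$$

Then $\operatorname{tr}M=|I|$, $\mathbb E|I|=h$ and $\mathbb E\operatorname{tr}M^2\le2h$. By (9) with $q=|I|$, we get $\mathbb EN(I)\ge23h/64\ge h/3$. Hence $\mathbb E[N(I)-|I|/6]\ge h/6$, and some $I\subseteq J^c$ satisfies

$$N(I)\ge|I|/6+s/12. \tag{10}$$

**Iteration.** Start with $J=\emptyset$. If Case 1 ever occurs, we are done. Otherwise keep the set $I$ from (10) as a group, add it to $J$, and repeat. Stop when there are $m$ groups or $|J|>s(m-1)$. In the first event, (10) gives a total count of at least $sm/12$. In the second, it gives at least $s(m-1)/6+s/12\ge sm/12$. ∎

### 6.5 Covering the Task Differences (Proof of Lemma 4)

Write $\chi_w(x)=\mathbf 1\{w\cdot x>0\}$. For unit vectors $w,z$ and any $u$, polar coordinates in a plane containing $w$ and $z$ give

$$\|(\chi_w-\chi_z)(u\cdot x)\|_T^2\le\frac{2\angle(w,z)}\pi|u|^2\le|w-z|\,|u|^2. \tag{11}$$

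For $\epsilon\le1$, comparison with the volume of a spherical shell shows that the unit sphere has an $\epsilon$-net of size at most $2d(1+2/\epsilon)^{d-1}\le(12/\epsilon)^{d-1}$. A single point is a 2-net. So for each $m$ we can fix a net $\mathcal Z_m$ of at most $m$ unit vectors with radius at most $24m^{-1/(d-1)}$.

An element of $\mathcal D$ has the form $V\gamma$, where $\gamma(x)=\varphi((W+U)x)-\varphi(Wx)$ and $\|\gamma\|_T\le\|U\|_F\le\Delta$.

**Step 1: sampling.** Let $A$ be a $k\times\ell$ matrix with columns $a_i$, and let $m,N\ge1$. We show that $A\gamma$ is within squared $L^2$ distance

$$24\,m^{-1/(d-1)}\|A\|_F^2\Delta^2/N \tag{12}$$

of a function of the form

$$\sum_{z\in\mathcal Z_m}\chi_z(x)B_zx+\sum_{j=1}^{2N}\frac{a_{i_j}}{|a_{i_j}|}\,\chi_{\zeta_j}(x)\,(\beta_j\cdot x). \tag{13}$$

Here the $\zeta_j$ are unit vectors, the range of each $B_z$ lies in that of $A$, and $\|B_z\|_F,|\beta_j|\le\|A\|_F\Delta$.

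The coordinates of $\gamma$ satisfy

$$\gamma_i(x)=\int_0^1\chi_{w_i+\xi u_i}(x)\,(u_i\cdot x)\,d\xi .$$

Let $S=\sum_i|a_i||u_i|\le\|A\|_F\Delta$. If $S=0$ there is nothing to prove. Otherwise draw $i$ with probability $|a_i||u_i|/S$ and draw $\xi$ uniformly from $[0,1]$. Let $\zeta$ be the direction of $w_i+\xi u_i$, which is defined almost surely. Let $z$ be a nearest point to $\zeta$ in $\mathcal Z_m$, and put $B=Sa_iu_i^\top/(|a_i||u_i|)$. Then

$$A\gamma(x)=\mathbb E[\chi_z(x)Bx]+\mathbb E[(\chi_\zeta-\chi_z)(x)Bx].$$

The first expectation has the form of the first sum in (13). By (11), the random function inside the second has squared norm at most $24m^{-1/(d-1)}S^2$. Replacing the second expectation by an average of $N$ independent copies therefore has mean squared error at most (12). Some realization has the required properties.

**Step 2: trimming.** Let $N=2^p$, with $p\ge0$, be the smallest power of two that exceeds $n_T\Phi/(\sigma^2d)$. By the definition of $\Phi$,

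$$\Delta^2\mu_{s,m}\le\Phi\,m^{d/(d-1)}\qquad\text{whenever }sm=N .$$

If $p=0$, this reads $\|V\|^2\Delta^2\le\Phi$, and $\mathcal G=\{0\}$ suffices. Assume from now on that $p\ge1$. Then

$$2\le N\le\frac{2n_T\Phi}{\sigma^2d}\le2\ell. \tag{14}$$

For $t=0,\dots,p$ put $m_t=2^t$ and $s_t=N/2^t$, and choose a set attaining the minimum in $\mu_{s_t,m_t}$. Let $J$ be the union of these sets. The set for $t=0$ is empty, so $|J|\le Np$. Let $V'$ be $V$ with the columns in $J$ set to zero. Deleting further columns cannot increase a singular value, so

$$\Delta^2\sigma_{s_t}^2(V')\le\Phi\,m_t^{d/(d-1)}\qquad(0\le t\le p). \tag{15}$$

**Step 3: splitting the spectrum.** For $1\le t\le p$, let $P_t$ project onto the left singular vectors of $V'$ with indices in $[s_t,2s_t)$, ignoring indices beyond the rank. Put $P_0=I-\sum_{t\ge1}P_t$. Then

$$V\gamma=\sum_{i\in J}v_i\gamma_i+P_0V'\gamma+\sum_{t=1}^pP_tV'\gamma .$$

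Keep the first sum exactly. Drop the second term, whose squared norm is at most $\Delta^2\sigma_N^2(V')\le\Phi$ by (15). For $t\ge1$, (15) gives

$$\|P_tV'\|_F^2\Delta^2\le s_t\Phi\,m_t^{d/(d-1)}=N\Phi\,m_t^{1/(d-1)} .$$

Step 1, with $A=P_tV'$ and $m=m_t$, thus approximates $P_tV'\gamma$ with squared error at most $24\Phi$. These errors take values in mutually orthogonal subspaces of $\mathbb R^k$. The total squared error is at most $(1+24p)\Phi\le C\Phi\log e\ell$.

**Step 4: rounding.** The objects $J$, $P_t$ and $\mathcal Z_{m_t}$ do not depend on $W$ or $U$. The approximant has at most $5Np$ summands and is described by the following data.

- For each $i\in J$, there are two vectors in $\mathbb R^d$ of norm at most $R$.
- For each $t\ge1$, there are at most $m_t$ matrices $B_z$, each in a fixed space of dimension at most $s_td$.
- For each $t\ge1$, there are $2N$ triples $(i_j,\zeta_j,\beta_j)$.

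In total there are at most $7Npd$ real parameters and $2Np$ indices in $[\ell]$. Each vector or matrix lies on the unit sphere, in a ball of radius $R$, or in a ball of radius $\|V\|_F\Delta\le2\sqrt\ell\|V\|R$.

Round each of them to a net of its sphere or ball with relative mesh $\eta\le1$. By (11) and the Lipschitz property of $\varphi$, each summand moves by at most $C\sqrt{\eta\ell}\,\|V\|R$ in $L^2$. With $\eta=e^{-CL}$, the square of the total change is at most $\sigma^2/n_T$, which is at most $\Phi$ by (14).

The logarithm of the number of rounded functions is at most

$$7Npd\log(3/\eta)+2Np\log\ell\le CNpdL\le\frac{CL\,n_T\Phi\log e\ell}{\sigma^2}.$$

Finally, replace each rounded function that approximates an element of $\mathcal D$ by one such element, and discard the others. This at most doubles the covering radius and gives $\mathcal G\subseteq\mathcal D$. ∎

### 6.6 Changing the Input Distribution (Proof of Lemma 5)

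We prove the inequality for each of the two entries in the definition of $r_-$. Let $\psi=f_W-f_{W'}$, with $W\ne W'$.

**First entry.** The function $\psi$ depends only on the projection of $x$ onto a subspace of dimension $q\le\min\{2\ell,d\}$. Under the source law, this projection is Gaussian with covariance eigenvalues in $[\lambda_1,\lambda_d]$. Its density is at least $(\lambda_1/\lambda_d)^{q/2}$ times that of $\mathcal N(0,\lambda_1I_q)$. Since $\psi$ is positively homogeneous,

$$\mathsf d_S(\psi,0)^2\ge\Big(\frac{\lambda_1}{\lambda_d}\Big)^{q/2}\mathbb E_T\min\{\lambda_1|\psi|^2,\sigma^2\}\ge\Big(\frac{\lambda_1}{\lambda_d}\Big)^{q/2}\min\{1,\lambda_1\}\,\mathsf d_T(\psi,0)^2 .$$

**Second entry.** Put $X=|\varphi(Wx)-\varphi(W'x)|^2$ and $a=\mathbb E_S|(W-W')x|^2$. The identity $\varphi(t)-\varphi(-t)=t$ and the symmetry of $x$ give $\mathbb E_SX\ge a/4$, an inequality also proved in [1]. Since $X\le|(W-W')x|^2$, we have $\mathbb E_SX^2\le3a^2$. The Paley–Zygmund inequality gives $\mathbb P_S(X\ge a/8)\ge1/192$.

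Now $|\psi|^2\ge\sigma_\ell^2(V)X$ and $a\ge\lambda_1\|W-W'\|_F^2$, so

$$\mathsf d_S(\psi,0)^2\ge c\min\{\lambda_1\sigma_\ell^2(V)\|W-W'\|_F^2,\ \sigma^2\}.$$

Comparing this with $\mathsf d_T(\psi,0)^2\le\min\{\|V\|^2\|W-W'\|_F^2,\sigma^2\}$ completes the proof. ∎
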